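\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,float}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\ncol}{n_{\mathrm{col}}}

\begin{document}

\title{Trading Stages for Tests in \\ Noisy Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the number of tests in noisy adaptive group testing depends on the number $r$ of stages. For $k=\Theta(p^\theta)$ defectives among $p$ items, symmetric noise, and error probabilities down to any inverse polynomial, we give an algorithm with almost linear decoding time that uses $N+k(\log p)^{1/\max\{r-3,2\}+o(1)}$ tests in $r\ge4$ stages. Here $N$ is explicit and asymptotically optimal. The case $r=4$ improves on Scarlett's four-stage algorithm in the number of tests, the error probability and the decoding time. Our main result is a converse of the same form: whenever $N$ exceeds the capacity bound by a constant factor, $r$ stages require $N+k(\log p)^{1/r-o(1)}$ tests. In this regime, the trade-off between stages and tests is therefore determined to within three stages.
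\end{abstract}

\section{Introduction}

In group testing, an unknown set $S\subseteq\{1,\dotsc,p\}$ of defective items is to be found by testing pools of items \cite{Dor43,AJS19}. We consider symmetric noise, so that a pool with indicator vector $X\in\{0,1\}^p$ returns
\begin{equation}
Y=U\oplus Z,\qquad U=\bigvee_{j\in S}X_j, \label{eq:model}
\end{equation}
where $Z\sim\Ber(\rho)$ is independent across tests and $\rho\in(0,\frac12)$ is fixed.

Adaptivity saves tests, but each round of it means waiting for results. It is therefore natural to ask how many tests are lost by allowing only a few rounds. For the classical problem of sampling a random walk until it crosses a boundary, each additional stage roughly takes the square root of the loss \cite{Bar06}. We show that group testing behaves differently: with $r$ stages, the exponent of the loss is about $1/r$ rather than $2^{-r}$.

\subsection{Problem Setup}

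The set $S$ is uniformly distributed over the subsets of size $k$, where $k=\Theta(p^\theta)$ for a fixed $\theta\in(0,1)$. Both $k$ and $\rho$ are known. An \emph{$r$-stage algorithm} performs its tests in $r$ batches. The size and the pools of each batch may depend on the outcomes of earlier batches and on private randomness. The algorithm then outputs $\Shat$, and its error probability is $\pe=\PP[\Shat\ne S]$.

The number of tests $n$ is always a worst-case bound. We write $n_r^*$ for the least $n$ with which an $r$-stage algorithm attains $\pe\le\delta$, and $n^*_\infty$ when the stages are unrestricted. Throughout, $p^{-\gamma}\le\delta\le\frac12$ for an arbitrary fixed $\gamma>0$. Logarithms are natural, $H_2$ is the binary entropy, and
\begin{gather*}
\lambda=\log\tfrac{1-\rho}{\rho},\qquad C=\log2-H_2(\rho),\\
D=D(\rho\|1-\rho)=(1-2\rho)\lambda .
\end{gather*}

\subsection{Related work}

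\noindent{\bf Information-theoretic limits.} Vanishing error probability requires $(1-o(1))\frac kC\log\frac pk$ tests \cite{BJA13}; we call this the capacity bound. Scarlett \cite{Sca18} proved a further bound of $(1-o(1))\frac k\lambda\log k$ for algorithms that handle both $k$ and $k-1$ defectives. For $k=\Theta(p)$, Hintze \emph{et al.}\ \cite{Hin24} found the exact leading constant and attained it in three stages. These adaptive converses do not depend on the number of stages.

\noindent{\bf Non-adaptive algorithms.} Exact thresholds for the standard random designs were found by Chen and Scarlett \cite{CS24} and Coja-Oghlan \emph{et al.}\ \cite{CO24}. The latter work also gives polynomial-time algorithms, including one for approximate recovery at the capacity bound.

\noindent{\bf Adaptive algorithms.} Our starting point is the four-stage algorithm of Scarlett \cite{Sca19}, which attains $\pe\to0$ with
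\begin{equation}
n=\bigg(\frac{k\log\frac pk}{C}+\frac{k\log k}{D}\bigg)(1+o(1)) \label{eq:old}
\end{equation}
and has decoding time slightly more than quadratic in $k$. As noted there, its error probability may decay very slowly. A three-stage algorithm with exhaustive decoding needs slightly fewer tests \cite{Sca18}. Teo and Scarlett \cite{TS22} matched \eqref{eq:old} in expectation using noisy binary search, with an explicit dependence on $\pe$. The algorithms of \cite{Cai17,WG24} decode in near-linear time, but leave the coefficient of $k\log k$ unspecified.

\subsection{Contributions}

We prove upper and lower bounds on $n_r^*$ that agree up to a shift of three in $r$ and powers of $\log\log p$. The ingredients, and their origins, are as follows.

(i) The algorithm isolates defectives in bins, applies a code within each bin, and finishes with a clean-up. This outline comes from \cite{Cai17,Sca18,Sca19}, and the clean-up uses bit-by-bit tests as in \cite{Lee19}. Our inner code uses the same tests to locate the defective and to certify that the bin is occupied. Each item adjusts its own rate of participation so that the two tasks end together. Reporting on earlier noise in later rounds is an idea from feedback coding \cite{OW98}.

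(ii) The converse shows that every near-optimal algorithm must balance these two tasks for \emph{every subset} of the defectives, whether or not it uses bins. We split the defectives into two groups and reveal a small amount of information that keeps the groups conditionally independent. This step is inspired by the product structure of communication protocols \cite{BJKS04} and by dependence balance \cite{HW89}. We also use two known changes of measure: deleting a defective \cite{Sca18,Hin24}, and replacing the outcomes by a reference law \cite{PPV10}.

\section{Main Result} \label{sec:result}

We abbreviate
\[
L=\log p,\quad \ell=\log\log p,\quad a=\log\tfrac pk,\quad b=\log\tfrac p\delta .
\]
For $q\in[0,1]$, let $\bar q=\rho+(1-2\rho)q$ and $I(q)=H_2(\bar q)-H_2(\rho)$. Define
\begin{equation}
N=k\tau,\qquad \tau=\min_{0<q<1}\max\Big\{\frac a{I(q)},\frac b{qD}\Big\}. \label{eq:N}
\end{equation}
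Asymptotics are as $p\to\infty$, and implied constants do not depend on $r$.

\begin{thm} \label{thm:main}
Let $k=\Theta(p^\theta)$ and $p^{-\gamma}\le\delta\le\frac12$.

(i) For any fixed $\epsilon>0$ and any $4\le r\le\ell$, there is an $r$-stage algorithm with $\pe\le\delta$, decoding time $O(k^{1+\epsilon})$, and
\begin{equation}
n\le N+O\big(k\,\ell^3L^{1/\max\{r-3,2\}}\big). \label{eq:upper}
\end{equation}

(ii) Every algorithm with $\pe\le\delta$ has $n\ge N-O(k\ell)$.

(iii) If $\liminf\frac ba>\frac D{2C}$, then for all $r\ge2$, every $r$-stage algorithm with $\pe\le\delta$ has
\begin{equation}
n\ge N+\Omega\Big(\frac{kL^{1/r}}{r^4\ell}\Big)-O(k\ell). \label{eq:lower}
\end{equation}
\end{thm}
\begin{proof}
Part (i) is proved in Section \ref{sec:algo}, and parts (ii) and (iii) in Section \ref{sec:conv}.
\end{proof}

The hypothesis of (iii) says that $N$ exceeds the capacity bound $ka/C$ by a constant factor. For $\delta=p^{-o(1)}$ it reads $\theta>1-2C/D$, which is about $0.575$ when $\rho=0.11$. For $\delta=p^{-\gamma}$ with $\gamma$ large enough, it holds for every $\theta$.

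Taking $r=\lfloor\ell\rfloor$ shows that $|n_\infty^*-N|=O(k\ell^3)$. Hence, under the hypothesis of (iii), every fixed $r\ge5$ satisfies
\[
(\log p)^{\frac1r-o(1)}\le\frac{n_r^*-n_\infty^*}{k}\le(\log p)^{\frac1{r-3}+o(1)}.
\]
In particular, four further stages always reduce the loss by a power of $\log p$. Moreover, $\Theta(\ell/\log\ell)$ stages are necessary and sufficient for a loss of $\ell^{O(1)}$ tests per defective.

To compare with \eqref{eq:old}, mix $q=\frac12$ with $q=1$ and use the concavity of $I(\cdot)$. This gives $\tau\le\frac aC+\frac1D\big(b-\frac{aD}{2C}\big)_+$. Since $\frac D2=C+D(\frac12\|\rho)>C$, the case $r=4$ saves a constant factor over \eqref{eq:old} for every $\theta$ and $\rho$ when $\delta=p^{-o(1)}$. For $\rho=0.11$ and $\theta=\frac12$, the coefficient of $k\log p$ falls from $1.75$ to $1.44$, and the budget \eqref{eq:old} is enough for $\pe\le1/p$.

{\bf Notation for the proofs.} From now on, $q$ is the minimizer in \eqref{eq:N}. It equals $\frac12$ if $\frac ba\le\frac D{2C}$. Otherwise it is the point of $(\frac12,1)$ at which the two terms agree. It is bounded away from one because $b=O(a)$.

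Let $W_x$ be the law of $x\oplus Z$, let $Q=\Ber(\bar q)$, and set
\begin{gather*}
I=I(q),\qquad J=qD-I=D(Q\|W_0),\\
\beta=\tfrac1\lambda\log\tfrac{\bar q}{1-\bar q}=-\tfrac{I'(q)}D,\qquad \mu=I+\beta qD .
\end{gather*}
Then $0\le\beta<1$, and $\beta=\Omega(1)$ under the hypothesis of (iii). We have
\begin{equation}
I\tau=a,\qquad J\tau\ge b-a,\qquad \mu\tau=a+\beta b, \label{eq:tau}
\end{equation}
with equality in the middle when $\beta>0$. Direct calculation gives, for $x,y\in\{0,1\}$ and $z=x\oplus y$,
\begin{align}
D(W_x\|Q)&=\mu-\beta Dx, \label{eq:tangent}\\
\phi(x,y)&:=\tfrac1I\log\tfrac{W_x(y)}{Q(y)} \nonumber\\
&\phantom{:}=1-\tfrac\lambda I\big(\beta(y-\bar q)+z-\rho\big), \label{eq:phi}\\
\psi(y)&:=\tfrac1J\log\tfrac{Q(y)}{W_0(y)}=1+\tfrac{(1+\beta)\lambda}J(y-\bar q). \label{eq:psi}
\end{align}
Informally, $\phi$ measures progress in locating a defective, and $\psi$ measures evidence that one is present.

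\section{Algorithm and its Analysis} \label{sec:algo}

Algorithm \ref{alg:outer} gives the overall procedure. Here $m=r-3$, $d$ is a fixed integer exceeding $\frac1{\theta\epsilon}$, and $\tau'=\tau/d$. The letter $c$ denotes sufficiently large constants. We call an event \emph{negligible} if its probability is $O(p^{-\gamma-1})$.

\begin{algorithm}
\caption{Overall procedure} \label{alg:outer}
\begin{enumerate}
\item[1.] (One stage.) Cut $\{1,\dotsc,p\}$ into consecutive bins of size $M=\lfloor p/(kL^3)\rfloor$, the last possibly smaller. In each of $c\ell$ independent repetitions, place every bin in one of $4k$ tests uniformly at random. Select the bins with a majority of positive outcomes.
\item[2.] ($m$ stages.) In each selected bin, index the items by $d$ digits in base $\lceil M^{1/d}\rceil$. For each digit position, merge the items having the same digit into a super-item, and run Algorithm \ref{alg:inner}. All runs are parallel and independent. If the $d$ runs nominate the digits of an item of the bin, nominate that item.
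\item[3.] (One stage.) Let $k'=\lceil ck/L^3\rceil$. In each of $cL$ repetitions, split the non-nominated items into $4k'$ groups with a fresh universal hash function. For each group and each bit of the item index, test $cL$ times the members having that bit equal to one. The majority outcomes spell one index per group. List these indices.
\item[4.] (One stage.) Test individually, $cL$ times, each listed item and each nominee whose bin contains a listed item. Output those with a positive majority, together with all other nominees.
\end{enumerate}
\end{algorithm}

{\bf Analysis of first step.} Draw the defectives one at a time. Each lands in an already occupied bin with conditional probability at most $\frac{kM}{p-k}\le2L^{-3}$. By the Chernoff bound, $O(k/L^3)$ defectives share a bin with another, outside a negligible event.

In each repetition, at most a quarter of the tests contain a defective. Outside a negligible event, the fraction of flipped tests and the fraction of positive outcomes are thus at most $\frac12-\frac{1-2\rho}8$ in every repetition. Given the noise, the occupied bins are missed independently. Given the noise and the placements of the occupied bins, the empty bins are selected independently. By Hoeffding's inequality, each such mistake has probability at most $L^{-6}$. There are $O(kL^3)$ bins, so $O(k/L^3)$ of them are misclassified, outside a negligible event.

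{\bf Analysis of second step.} Algorithm \ref{alg:inner} uses \emph{scored tests} and a small number of \emph{queries}. Let $x_{j,t}$ indicate whether super-item $j$ is in scored test $t$. Summing over the scored tests so far, define
\[
u(j)=\sum_t\phi(x_{j,t},Y_t),\qquad v=\sum_t\psi(Y_t),
\]
and $\Delta(j)=u(j)-v$. Let $w(j)$ be the convex combination of $u(j)$ and $v$ in which the terms $y-\bar q$ of \eqref{eq:phi} and \eqref{eq:psi} cancel. It is determined by the number of scored tests and by the \emph{disagreement count} $|\{t:x_{j,t}\ne Y_t\}|$.

Suppose that $i$ is the only defective super-item, and that it enters a test with probability $q+\omega$. Then $w(i)$ has mean increment $1$, whatever $\omega$ is. The mean increment of $\Delta(i)$ is $-\kappa\omega$, where $\kappa=D\big(\frac\beta I+\frac{1+\beta}J\big)$. We can therefore control $w(i)$ through the number of tests, and $\Delta(i)$ through $\omega$. The schedule is
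\begin{gather*}
h=(\tau'/\ell^4)^{1/\max\{m,2\}},\qquad B=c\,\ell^3h,\\
T_s=\max\{\tau'h^{-s},\tfrac12\ell^4h^2\}\ \ (0\le s<m),\qquad T_m=0 .
\end{gather*}

\begin{algorithm}
\caption{Inner procedure} \label{alg:inner}
Set $n_0=w_0=w_{-1}=0$. In stage $s=1,\dotsc,m$:
\begin{enumerate}
\item[1.] Set $n_s=\lfloor\tau'+B-T_s-w_{s-2}-n_{s-1}\rfloor$. If $n_s\notin[\frac14T_{s-1},2T_{s-1}]$, stop without a nomination.
\item[2.] For each $j$, set $\omega_s(j)=\Delta(j)/(\kappa n_s)$, and reset it to zero if its magnitude exceeds $\frac{1-q}2$. Perform $n_s$ scored tests, placing each $j$ in each test independently with probability $q+\omega_s(j)$.
\item[3.] In parallel, if $2\le s<m$, query the disagreement count as it stood after stage $s-1$. That is, for each of its $O(\ell)$ bits, test $c\ell$ times the super-items having that bit equal to one, and take the majority. Let $w_{s-1}$ be the corresponding value of $w$.
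\end{enumerate}
Finally, if $v\ge\tau'$ and exactly one $j$ has $u(j)\ge\tau'+\frac B2$, nominate that $j$.
\end{algorithm}

\begin{lem} \label{lem:inner}
Algorithm \ref{alg:inner} always uses $O(L)$ tests. If no super-item is defective, it makes a nomination with probability at most $e^{-J\tau'}$. If exactly one is defective, it nominates that one with probability $1-O(L^{-3})$, and uses at most $\tau'+O(B)$ tests on average.
\end{lem}
\begin{proof}
Since $m\le\ell$, we have $h\ge2$ for large $p$. Thus $T_0=\tau'$ and $T_s\le T_{s-1}/2$, while $T_s\ge T_{s-1}/h$ for $s<m$. There are at most $4\tau'$ scored tests and $O(\ell^3)$ queries. With no defective, $e^{Jv}$ is a martingale of mean one, so Markov's inequality gives the second claim.

Now let $i$ be the only defective, and write $\omega_s=\omega_s(i)$. Let $G$ be the product, over the scored tests, of the conditional probability of $x_{i,t}$ divided by its $\Ber(q)$ probability. Given the past, the increments of $w(i)$, $\Delta(i)$ and $\log G$ in stage $s$ are independent across tests. The first two are bounded. The last is $O(|\omega_s|)$ and has mean $O(\omega_s^2)$. By Hoeffding's inequality, the following holds in all stages with probability $1-O(L^{-3})$: the queries are answered correctly, and the three sums are within $\ell\sqrt{n_s}$, $\ell\sqrt{n_s}$ and $\ell|\omega_s|\sqrt{n_s}$ of their respective means.

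On this event, we show by induction that $n_s$ is in range, that $\omega_s$ is not reset, and that $|\Delta(i)|\le\ell\sqrt{n_s}$ after stage $s$. For $s=1$ this holds because $B=o(\tau')$ and $\omega_1=0$. For $s\ge2$, subtracting the definitions of $n_s$ and $n_{s-1}$ gives
\[
n_s=T_{s-1}-T_s-(w_{s-2}-w_{s-3}-n_{s-2})+O(1).
\]
The bracket is $O(\ell\sqrt{n_{s-2}})=O(\ell h\sqrt{T_{s-1}})=O(T_{s-1}/\ell)$, so $n_s$ is in range. Next, $|\omega_s|=O(\ell\sqrt{h/T_{s-1}})=o(1)$, so there is no reset. The mean change of $\Delta(i)$ then cancels its previous value, which completes the induction.

It follows that $n_s\omega_s^2=O(\ell^2h)$ in every stage, so $\log G\le O(\ell^3h)$. Since $n_{m-1},n_m\le2\ell^4h^2$, the final values satisfy
\[
|w(i)-\tau'-B|+|\Delta(i)|=O(\ell^3h).
\]
These implied constants do not depend on the constant in $B$. Taking that constant large gives $u(i),v\ge\tau'+\frac B2$.

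For $j\ne i$, the process $e^{Iu(j)}/G$ is a martingale of mean one. Indeed, $x_{i,t}$ and $x_{j,t}$ are conditionally independent. Dividing by the new factor of $G$ changes the law of $x_{i,t}$ to $\Ber(q)$, and hence that of $Y_t$ to $Q$, under which $W_x(Y_t)/Q(Y_t)$ has mean one. There are $\lceil M^{1/d}\rceil\le e^{I\tau'}$ super-items. So, with probability at least $1-L^{-3}$, all $j\ne i$ have
\[
Iu(j)\le I\tau'+3\ell+\log G .
\]
On the event above, the right side is less than $I(\tau'+\frac B2)$, and $i$ is nominated.

Finally, $w(i)$ has mean increment one in every scored test. By optional stopping, the expected number of scored tests equals the expected final value of $w(i)$, which is at most $\tau'+O(B)$.
\end{proof}

By Lemma \ref{lem:inner} and \eqref{eq:tau}, an empty bin yields a nominee with probability at most $e^{-J\tau}\le\delta/k$. Only $O(k/L^3)$ empty bins are selected, so every nominee lies in an occupied bin except with probability $o(\delta)$. Given $S$ and the first step, the bins are processed independently. By the Chernoff bound, at most $k'$ defectives fail to be nominated, outside a negligible event.

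{\bf Analysis of the last two steps.} Outside a negligible event, all majority votes in Steps 3 and 4 are correct. In each repetition, a given non-nominated defective is the only defective in its group with probability at least $\frac34$. Hence all such defectives are listed, outside a negligible event.

Every item tested in Step 4 is then classified correctly. An untested nominee lies in an occupied bin with no listed item. Any defective in that bin must have been nominated, and a bin has at most one nominee, so this nominee is defective. Thus $\Shat=S$.

{\bf Wrapping up: Total number of tests.} Step 1 uses $O(k\ell)$ tests, and Steps 3 and 4 use $O(k'L^3)=O(k)$. In Step 2, the selected bins without exactly one defective use $O(k/L^2)$ tests. By Hoeffding's inequality, the others use at most $k\tau+O(kB)$, outside a negligible event. The total satisfies \eqref{eq:upper}. We abort whenever the next stage would exceed this budget, which makes the bound a worst-case one and leaves $\pe=o(\delta)$.

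{\bf Wrapping up: Decoding time.} As usual for sublinear-time algorithms, pools are specified implicitly, here by bins, digits, hash functions and the list of nominees. Steps 1, 3 and 4 take $kL^{O(1)}$ arithmetic operations. Step 2 maintains the scores of all super-items directly, which takes $kp^{1/d}L^{O(1)}=O(k^{1+\epsilon})$ operations. This proves part (i).

\section{Converse and its Analysis} \label{sec:conv}

By fixing the private randomness and padding the last stage, we may assume that the algorithm is deterministic, makes exactly $n$ tests, and outputs a set of size $k$. We may also assume $n\le N+kL$, since otherwise there is nothing to prove. Every outcome sequence has positive probability, so the algorithm is defined on all of them.

To capture the dependence on $\delta$, we run the algorithm with a temporary extra defective. Let $j_0,\dotsc,j_k$ be distinct uniformly random items, and let $S=\{j_1,\dotsc,j_k\}$. The items of $S$ are always \emph{active}, while $j_0$ is active only in tests $1,\dotsc,t_0$. Let $U_t$ indicate whether test $t$ contains an active item, and let $Y_t=U_t\oplus Z_t$.

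A test is \emph{solo} for $i\in\{1,\dotsc,k\}$ if $j_i$ is its only active item. Let $\ncol$ count the tests with $U_t=1$ that are not solo for any such $i$. For an index $i$ and a set $F$ of tests, define
\[
\Lambda_i=\sum_{t\text{ solo for }i}\lambda(2Y_t-1),\quad
\imath(F)=\sum_{t\in F}\log\frac{W_{U_t}(Y_t)}{Q(Y_t)} .
\]
We write $\imath$ for the latter sum over all tests. The following is proved in Appendix \ref{app:level}.

\begin{lem} \label{lem:level}
There is a deterministic $t_0$ for which, with probability at least $L^{-4}$, both $\Shat=S$ and $\sum_i(b-\Lambda_i)_+=O(k\ell)$.
\end{lem}

{\bf First step: Accounting for all tests.} Fix this $t_0$. By \eqref{eq:tangent}, each test adds to $\imath+\beta\sum_i\Lambda_i+\beta D\ncol$ a bounded amount with conditional mean $\mu$. By Azuma's inequality and \eqref{eq:tau}, except with probability $e^{-\Omega(k/L)}$,
\begin{multline}
(\imath-ka)+\beta\sum_i(\Lambda_i-b)+\beta D\ncol\\ \le\mu(n-N)+k. \label{eq:account}
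\end{multline}
If the outcomes were instead i.i.d.\ with law $Q$, the probability of $\Shat=S$ would be at most $e^{-ka}$. The likelihood ratio between the two models is $e^{\imath}$, so $\PP[\Shat=S,\ \imath<ka-k]\le e^{-k}$. Combining this with Lemma \ref{lem:level} and \eqref{eq:account} proves part (ii).

Now assume the hypothesis of (iii), so that $\beta=\Omega(1)$, and set
\[
K=\ell\cdot\max\{n-N,\,k\ell\}.
\]
The same three facts give an event $\Ec$, of probability at least $\frac12L^{-4}$, on which $\Shat=S$ and
\begin{equation}
|\imath-ka|+\sum_i|\Lambda_i-b|+\ncol=O(K/\ell). \label{eq:good}
\end{equation}

{\bf Second step: A constraint for every subset.} Fix a stage $s$. Let $\xi_i$ be the number of flips among the solo tests of $i$ in stage $s$. Let $\Gc_s$ consist of $j_0,\dotsc,j_k$, the noise before stage $s$, and the noise in the non-solo tests of stage $s$. Given $\Gc_s$, the $\xi_i$ are independent binomial variables. For $A\subseteq\{1,\dotsc,k\}$, let $m_{>s}(A)$ be the number of solo tests of members of $A$ after stage $s$.

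\begin{lem} \label{lem:subset}
Let $0<\eta\le\frac12-\rho$. There are $\Gc_s$-measurable variables $\Xi_s(A)$ such that on $\Ec$, outside an event of probability $O(e^{-k})$, all $A\subseteq\{1,\dotsc,k\}$ satisfy
\begin{equation}
\Big|\sum_{i\in A}\xi_i-\Xi_s(A)\Big|=O\Big(\eta\,m_{>s}(A)+\frac K\eta\Big). \label{eq:subset}
\end{equation}
\end{lem}
\begin{proof}
Fix $A$, and let $j_0,\dotsc,j_k$ be \emph{independent} and uniform, with their distinctness regarded as part of $\Ec$. They are distinct with probability $e^{-o(k)}$, and there are $2^k$ sets $A$. It therefore suffices to prove \eqref{eq:subset} on $\Ec$ outside an event of probability $O(e^{-3k})$. Each probabilistic estimate below is meant in this sense.

We will use the following fact. If $V_t$ are adapted bits with conditional means $\alpha_t$, then
\begin{equation}
\sum V_t\le2\sum\alpha_t+3k,\quad \sum\alpha_t\le2\sum V_t+6k. \label{eq:bits}
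\end{equation}
This is Markov's inequality for the supermartingales $\exp\sum(V_t-2\alpha_t)$ and $\exp\sum(\alpha_t/2-V_t)$.

\emph{Assigning owners to tests.} Group 1 is $(j_i)_{i\in A}$, and group 2 consists of the other items, including $j_0$. Put $k_1=|A|$ and $k_2=k-|A|$. The \emph{bit} of a group in a test indicates whether that group has an active item there.

Consider an observer who keeps the following record, where $\zeta>0$ is a small constant. At the start of each stage, \emph{before seeing any of its outcomes}, the observer goes through its tests in order. For test $t$, let $\alpha_t\le\alpha_t'$ be the conditional probabilities, given the record so far, that the two bits equal one. The group attaining $\alpha'_t$ is the \emph{owner}, with ties going to group 1.
\begin{itemize}
\item If $\alpha_t'<\zeta$, the test is \emph{light}, and both bits are revealed.
\item Otherwise the bit of the non-owner is revealed. If it equals one, the bit of the owner is revealed too.
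\end{itemize}
The outcomes of the stage are then added to the record.

Let $E$ be the set of tests with both bits revealed, and let $O_g$ be the set of remaining tests owned by group $g$. For $t\in E$, the record determines $U_t$. For $t\in O_g$, $U_t$ equals the bit of group $g$. The likelihood of any partial record is thus a function of group 1 times a function of group 2. Hence the groups stay conditionally independent, and both bits of test $t$ equal one with conditional probability $\alpha_t\alpha_t'$. The record always shows whether this happens, and it happens at most $\ncol$ times.

In a non-light test, $\alpha_t\le\alpha_t\alpha'_t/\zeta$. Applying both parts of \eqref{eq:bits}, we find that $E$ contains $O(\ncol+k)$ non-light tests. Also by \eqref{eq:bits}, at most $4\zeta|E|+3k$ of the bits revealed in light tests equal one.

Give each revealed bit a nominal law, namely $\Ber(\zeta)$ in a light test and $\Ber(1/L)$ otherwise. Let $\Gamma_g\ge0$ be minus the logarithm of the nominal probability of the revealed bits of group $g$. The preceding counts, \eqref{eq:good} and $n=O(kL)$ give
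\begin{equation}
\Gamma_1+\Gamma_2\le4\zeta\log(e/\zeta)\,|E|+O(K). \label{eq:Gamma}
\end{equation}

\emph{Each group is located by the tests it owns.} Let $Q_t$ be positive laws on $\{0,1\}$, each depending only on the stage of test $t$. We claim that for $g=1,2$,
\begin{equation}
\Gamma_g+\sum_{t\in O_g}\log\frac{W_{U_t}(Y_t)}{Q_t(Y_t)}\ge k_ga-3k. \label{eq:count}
\end{equation}
Consider a reference model in which the revealed bits of group $g$ are drawn from their nominal laws, and the outcomes in $O_g$ are drawn from $Q_t$. The outcomes in $E$ are generated from the recorded bits. The other group's bits, and the outcomes of the tests in $O_{3-g}$, are generated from that group's items. The observer's rule is extended arbitrarily to records that were impossible before.

In this model the record is independent of group $g$. So all $k_g$ items of $S$ in that group lie in $\Shat$ with probability $(k/p)^{k_g}=e^{-k_ga}$. The left side of \eqref{eq:count} is the log-likelihood ratio of the true model to the reference model, and the claim follows.

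Since $q$ is bounded away from $0$ and $1$, there is a constant $c_0>0$ with $\sum_y\sqrt{W_x(y)Q(y)}\le e^{-c_0/2}$ for both $x$. Membership in $E$ is settled before the noise of the stage is drawn. Hence $\exp\frac12(c_0|E|-\imath(E))$ has mean at most one, and $\imath(E)\ge c_0|E|-6k$.

Add \eqref{eq:count} over both groups with $Q_t=Q$, and use $\imath=\imath(O_1)+\imath(O_2)+\imath(E)$ and \eqref{eq:good}. This gives $c_0|E|\le\Gamma_1+\Gamma_2+O(K)$. Choosing $\zeta$ with $4\zeta\log(e/\zeta)\le c_0/2$, we conclude from \eqref{eq:Gamma} that
\begin{equation}
|E|+\Gamma_1+\Gamma_2+|\imath(O_1)-k_1a|=O(K). \label{eq:own}
\end{equation}
Here $\imath(O_1)$ is bounded below by \eqref{eq:count} for $g=1$, and above by \eqref{eq:count} for $g=2$.

\emph{Balance.} Put $\chi_t=\phi(U_t,Y_t)-\psi(Y_t)$. Every solo test of a member of $A$ lies in $O_1\cup E$. Therefore
\begin{align*}
\sum_{t\in O_1}\log\frac{W_{U_t}(Y_t)}{W_0(Y_t)}&=\sum_{i\in A}\Lambda_i+O(|E|+\ncol)\\
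&=k_1b+O(K).
\end{align*}
The summand on the left is $I\phi+J\psi$. By \eqref{eq:own} and \eqref{eq:tau}, the sums of $\phi$ and of $\psi$ over $O_1$ are both $k_1\tau+O(K)$. Thus
\begin{equation}
\Big|\sum_{t\in O_1}\chi_t\Big|=O(K). \label{eq:balance}
\end{equation}

\emph{Later stages contribute little.} Let $F$ be the part of $O_1$ after stage $s$. Apply \eqref{eq:count} with $Q_t(y)\propto Q(y)e^{\pm\eta y}$ after stage $s$, and $Q_t=Q$ otherwise. For the tilted laws, Hoeffding's lemma gives $\log\frac{Q_t(y)}{Q(y)}\ge\pm\eta(y-\bar q)-\frac{\eta^2}8$. With \eqref{eq:own}, this yields
\[
\Big|\sum_{t\in F}(Y_t-\bar q)\Big|\le\frac{\eta|F|}8+O(K/\eta).
\]
The same bound holds for $\sum_{t\in F}(Z_t-\rho)$, by Hoeffding's lemma and Markov's inequality, because membership in $F$ is settled before $Z_t$ is drawn.

Since $Y_t-Z_t\le U_t$, we have $\sum_{t\in F}(Y_t-Z_t)\le m_{>s}(A)+\ncol$. As $\eta\le\frac12-\rho\le\bar q-\rho$, it follows that $|F|=O(m_{>s}(A)+K/\eta)$. By \eqref{eq:phi} and \eqref{eq:psi}, $\chi_t$ is a linear combination of $Y_t-\bar q$ and $Z_t-\rho$ with bounded coefficients. Subtracting its sum over $F$ in \eqref{eq:balance} gives
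\begin{equation}
\Big|\sum_{t\in O_1\setminus F}\chi_t\Big|=O\big(\eta\,m_{>s}(A)+K/\eta\big). \label{eq:early}
\end{equation}

\emph{The effect of a flip.} In a solo test $Y_t=1-Z_t$, so a flip changes $\chi_t$ by
\[
\kappa'=\lambda\Big(\frac{1+\beta}J-\frac{1-\beta}I\Big)=-\frac{\lambda f(q)}{IJ},
\]
where $f(x)=x(D+I'(x))-2I(x)$. We have $f(0)=f'(0)=f(1)=0$ and $f''(x)=xI'''(x)$. Since $I''(x)=-(1-2\rho)^2/(\bar x(1-\bar x))$, the function $f$ is strictly convex on $[0,\frac12]$ and strictly concave on $[\frac12,1]$. Hence $f>0$ on $(0,1)$, and $|\kappa'|=\Omega(1)$.

The set $O_1\setminus F$ does not depend on the noise in stage $s$ or later. So the sum in \eqref{eq:early} becomes $\Gc_s$-measurable when the flips in the solo tests of stage $s$ are set to zero. Call the resulting value $-\kappa'\Xi_s(A)$. Restoring the flips adds $\kappa'\sum_{i\in A}\xi_i+O(|E|)$, which proves \eqref{eq:subset}.
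\end{proof}

{\bf Third step: Finding a critical stage.} Redefine the schedule by
\[
T_1=\frac L{5\lambda},\qquad h=T_1^{1/r},\qquad T_s=T_1h^{1-s},
\]
so that $T_r=h$. Suppose, for a contradiction, that
\begin{equation}
K\le c_1kh/r^4 \label{eq:contra}
\end{equation}
for a small constant $c_1>0$. Since $K\ge k\ell^2$, this implies $h\ge2$ and $r\le L$.

By \eqref{eq:good}, all but $o(k)$ indices have $\Lambda_i\ge L/2$, and hence at least $L/(2\lambda)$ solo tests. The next lemma, proved in Appendix \ref{app:first}, shows that the first stage cannot supply these.

\begin{lem} \label{lem:first}
With probability $1-O(L^{-6})$, either fewer than $k/4$ indices have at least $T_1$ solo tests in the first stage, or $\ncol=\Omega(kL/\ell)$.
\end{lem}

On $\Ec$, the second alternative is excluded by \eqref{eq:good} and \eqref{eq:contra}, since $h=O(\sqrt L)$. So at least $k/2$ indices have more than $T_1$ solo tests after the first stage. For each of them, take the first $s\in\{2,\dotsc,r\}$ such that at most $T_s$ of its solo tests come after stage $s$. It then has at least $T_{s-1}/2$ solo tests in stage $s$.

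Some $s$ is shared by a set $H$ of $k_0=\lceil k/(2r)\rceil$ indices. Apply Lemma \ref{lem:subset} to every stage, with $\eta=\sqrt{K/(kT_s)}\le\sqrt{c_1}$. We find that, with probability at least $\frac14L^{-4}$, there exist $s$ and a set $H$ of size $k_0$ such that:
\begin{itemize}
\item[(a)] each $i\in H$ has at least $T_{s-1}/2$ solo tests in stage $s$;
\item[(b)] $\big|\sum_{i\in A}\xi_i-\Xi_s(A)\big|=O(\sqrt{KkT_s})$ for all $A\subseteq H$.
\end{itemize}

{\bf Wrapping up: Anti-concentration.} Fix $s$ and $H$, and condition on $\Gc_s$, which determines whether (a) holds. Suppose that $\xi,\xi'\in\mathbb Z^H$ both satisfy (b). Applying (b) to $\{i:\xi_i>\xi_i'\}$ and to its complement in $H$ gives $\|\xi-\xi'\|_1\le R$, for an integer $R=O(\sqrt{KkT_s})$ that we may take to be at least $k_0$. So at most $2^{k_0}\binom{R+k_0}{k_0}\le(4eR/k_0)^{k_0}$ vectors satisfy (b).

Under (a), each binomial variable $\xi_i$ takes any given value with probability $O(T_{s-1}^{-1/2})$. There are at most $(ek/k_0)^{k_0}$ choices of $H$. By the union bound, (a) and (b) hold for some $s$ and $H$ with probability at most
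\[
r\cdot\Big(O\big(r^2\sqrt{K/(kh)}\big)\Big)^{k_0}\le r\cdot\big(O(\sqrt{c_1})\big)^{k_0}.
\]
For small $c_1$ this is $o(L^{-4})$, a contradiction. Hence \eqref{eq:contra} fails, that is,
\[
\max\{n-N,k\ell\}=\Omega\big(kL^{1/r}/(r^4\ell)\big).
\]
If the maximum is $n-N$, this gives \eqref{eq:lower}. Otherwise \eqref{eq:lower} follows from part (ii). This completes the proof of Theorem \ref{thm:main}.

\subsection{Discussion: The Exponent and Limitations}

The two proofs reflect the same mechanism. A stage with $T$ tests per defective leaves an imbalance of order $\sqrt T$ between locating and certifying. Correcting it within $T'$ further tests costs about $T/T'$ tests. With a loss of $h$ per defective, each stage can thus shrink the remaining work only by a factor of about $h$, which leads to $h^r\approx\log p$.

We have not determined the exact exponent for a given $r$. For four stages, our bounds place it between $\frac14$ and $\frac12$. Part (iii) also does not cover the regime in which $N$ equals the capacity bound, because \eqref{eq:account} then places no restriction on $\ncol$. Finally, our results are asymptotic, and we have not optimized the constants or the powers of $\ell$.

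\appendices

\section{Proof of Lemma \ref{lem:level}} \label{app:level}

Here we index $\Lambda$ by items, and write $S^+=S\cup\{j_0\}$. For a $k$-set $A$, let $e_t(A)$ be the conditional probability of $\Shat\ne A$ given the first $t$ outcomes, computed in the model \eqref{eq:model} with defective set $A$. Let $\sigma(A)$ be the first $t\ge0$ with $e_t(A)\ge L^{-2}$, or $\infty$ if there is none.

In that model, $e_t(A)$ is a martingale and each outcome has conditional probability at least $\rho$. Hence $e_{t+1}(A)\le e_t(A)/\rho$ along every outcome sequence. By the maximal inequality, a uniformly random defective set $A$ has $\sigma(A)\le n$ with probability at most $\delta L^2$. Define
\[
R_t=\{j\in S^+:\sigma(S^+\setminus\{j\})>t\}.
\]

{\bf Deleting a defective.} Fix any $t_0$. Deleting $j$ from $S$ multiplies the likelihood of the outcomes by $e^{-\Lambda_j}$. Given $S'=S\setminus\{j\}$, $j_0$ and the outcomes, at most one $j$ satisfies $\Shat=S'\cup\{j\}$. The number of pairs $(S',j_0)$ is $\frac k{p-k}$ times the number of pairs $(S,j_0)$. Summing over them gives
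\begin{equation}
\EE\Big[\mathbf 1\{\Shat=S\}\,\frac1k\sum_{j\in S}e^{L-\Lambda_j}\Big]\le\frac p{p-k}\le2. \label{eq:del1}
\end{equation}
After the deletion, the first $t_0$ outcomes are generated by the uniformly random $k$-set $S'\cup\{j_0\}$. Restricting the sum to $j\notin R_{t_0}$ therefore gains a factor $\delta L^2$, so that
\begin{equation}
\EE\Big[\mathbf 1\{\Shat=S\}\,\frac1k\sum_{j\in S\setminus R_{t_0}}e^{b-\Lambda_j}\Big]\le2L^2. \label{eq:del2}
\end{equation}
By Markov's inequality, the variables in \eqref{eq:del1} and \eqref{eq:del2} are at most $L^7$, except with probability $O(L^{-5})$. For at most $k$ reals $x_j$, Jensen's inequality gives $\frac1k\sum(x_j)_+\le\log(1+\frac1k\sum e^{x_j})$. On $\{\Shat=S\}$, outside the exceptional event, we thus have
\[
\sum_{j\in S}(L-\Lambda_j)_++\sum_{j\in S\setminus R_{t_0}}(b-\Lambda_j)_+=O(k\ell).
\]
If $\delta\ge L^{-2}$, then $b\le L+2\ell$, and the lemma follows with $t_0=0$. Otherwise, since $b-L\le\gamma L$, it suffices to find $t_0$ with
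\begin{equation}
\PP\big[\Shat=S,\ |R_{t_0}|\le k/L\big]=\Omega(L^{-3}). \label{eq:t0}
\end{equation}

{\bf Choosing $t_0$.} Let $\delta<L^{-2}$, and consider the run in which $j_0$ is always active. We have $|R_n|\le1$, since $e_n(A)=1$ unless $A=\Shat$. Form a grid of $O(L^2)$ times, consisting of $n$ and the multiples of $\lfloor k/(2L)\rfloor$ in $[0,n)$. Let $\nu$ be the first grid time with $|R_\nu|\le k/L$. Using the same noise, consider two further runs, in which $j_0$ becomes inactive after time $\min\{\sigma(S),\nu\}$ and after time $\nu$, respectively.

The first of these has error probability $\EE[e_{\min\{\sigma(S),\nu\}}(S)]\le\delta+L^{-2}/\rho$. The two runs coincide if $\nu=0$. If $\nu>0$, let $\nu'$ be the preceding grid time. The runs then coincide provided that $j_0\in R_{\nu'}$, and that $j_0$ is never the only active item of a test in $(\nu',\nu]$ in the always-active run. Since $|R_{\nu'}|>k/L$, at least $k/(2L)$ members of $S^+$ have both properties. Given $S^+$ and the outcomes of that run, $j_0$ is uniform on $S^+$.

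So the two runs coincide with probability at least $\frac1{3L}$, and the second outputs $S$ with probability at least $\frac1{4L}$. For some grid time $t_0$, it outputs $S$ and has $\nu=t_0$ with probability $\Omega(L^{-3})$. On $\{\nu=t_0\}$, it agrees with the run having deterministic switching time $t_0$. This proves \eqref{eq:t0}.

\section{Proof of Lemma \ref{lem:first}} \label{app:first}

By part (ii), $n=\Theta(kL)$. The first-stage tests are fixed, so the number $\nu_t$ of items of $S$ in such a test is hypergeometric. Call the test \emph{small} if $\EE[\nu_t]\le56\ell$. Chernoff bounds give $\EE[(\nu_t-110\ell)_+]\le L^{-7}$ for small tests, and $\PP[\nu_t\le1]\le L^{-7}$ for the others. By Markov's inequality, with probability $1-O(L^{-6})$, at most $k$ non-small first-stage tests are solo and
\begin{equation}
\sum_{t\text{ small}}(\nu_t-110\ell)_+\le k. \label{eq:small}
\end{equation}

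Call an item \emph{busy} if it lies in at least $T_1/2$ small tests. On the event above, failure of the first alternative implies that $S$ contains at least $k/5$ busy items. If fewer than $p/10$ items are busy, this has probability $e^{-\Omega(k)}$, and we are done.

Otherwise, let each busy item mark $\lceil T_1/2\rceil$ of its small tests. Let $\pi_t$ be the fraction of all items that mark $t$, so that $\sum_t\pi_t\ge T_1/20$. Let $\nu'_t$ count the indices $i\ge1$ for which $j_i$ marks $t$, and put $\Phi=\sum_t(\nu_t'-1)_+$. If $j_1,\dotsc,j_k$ are independent, then
\[
\EE[\Phi]=\sum_t\big(k\pi_t-1+(1-\pi_t)^k\big)=\Omega(kL).
\]
The last step is Jensen's inequality: the summand is convex and increasing in $\pi_t$, and the average of $\pi_t$ over all $n$ tests is $\Omega(1/k)$.

Changing one item changes $\Phi$ by $O(L)$. By McDiarmid's inequality, $\Phi=\Omega(kL)$ except with probability $e^{-\Omega(k)}$. This remains true after conditioning on the items being distinct, an event of probability $e^{-o(k)}$. Finally, \eqref{eq:small} gives $\Phi\le110\ell\,\ncol+k$, so $\ncol=\Omega(kL/\ell)$.

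\end{document}
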